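# Policy Optimization under Transfer Error: Wasserstein Trust Regions Fail and Bregman Geometry Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization with a Kullback–Leibler trust region keeps its global guarantee under function approximation, provided that the critic is accurate on the states visited by an optimal policy. Song, He, Ding and Zhao (2023) introduced *Wasserstein* and *Sinkhorn policy optimization* (WPO and SPO), proved convergence with exact advantages, and asked whether this guarantee extends to their methods. We prove that it does not. For every transport cost on three or more actions, we construct a finite MDP with a least-squares critic that is exact wherever the optimal policy goes. For all multipliers and radii, the return of WPO stays $O(1)$ forever, while the optimal return is $1/(1-\gamma)$. SPO fails in the same way. We then classify smooth trust regions: in the small-step limit, the guarantee holds if and only if the local geometry is the Hessian of a convex function. Mirror descent is therefore necessary as well as sufficient, and Wasserstein natural gradients fail too. Finally, we show how to modify SPO so that it recovers the guarantee.

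## 1 Introduction

Trust region methods improve a policy while limiting its distance from the previous one (Schulman et al., 2015). With exact advantages, almost any notion of distance leads to a convergent method (Kuba et al., 2022). It is then natural to choose one that reflects the geometry of the actions. Song et al. (2023) did so with Wasserstein and Sinkhorn trust regions, and obtained closed-form updates that converge in tabular MDPs.

In large problems, advantages come from a critic that cannot be accurate everywhere. Here the Kullback–Leibler (KL) divergence has a remarkable property. Agarwal et al. (2021) showed that natural policy gradient competes with any policy $\pi^\star$, up to the error of the critic *on the states visited by $\pi^\star$*. This is called the transfer error. Errors elsewhere do not matter, even on states that the learner visits. The same property underlies policy optimization with exploration (Agarwal et al., 2020) and with offline data (Xie et al., 2021).

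Song et al. (2023, Remark 3) left open the extension of this theory to WPO and SPO. Their question is a case of a broader one: *which trust regions admit a guarantee in terms of transfer error?*

**Motivating Example:** An agent can stay in a pair of rooms, earning $1$ per step, or leave by one of two exits. The exits are the closest pair of actions. Behind them are corridors that the critic confuses with the rooms, so an update in the rooms also changes the value of the exits. The corridors can be designed so that some exit always looks better than staying, while staying beats the current policy on average. A Wasserstein update sends mass to an action that is good and near, so it moves mass between the exits forever. A KL update accumulates the evidence in favor of staying.

Our contributions are as follows.

1. **Impossibility:** WPO fails with zero transfer error, for every cost on at least three actions and every sequence of multipliers or radii (Theorem 1). SPO fails throughout the parameter range in which its tabular guarantee is informative, and well beyond it (Theorem 2).
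2. **Classification:** A smooth trust region geometry has the transfer error guarantee exactly when it is a Bregman geometry (Theorem 3). Any other geometry, however close to a Bregman one, can lose almost the entire optimal return at long horizons.
3. **Algorithm:** Applying the SPO formula to a fixed anchor and a sum of critics restores the guarantee, with a rate governed by the Wasserstein distance from the anchor to $\pi^\star$ (Theorem 4).

The negative results use a fixed MDP, fixed features and exact regression. They also hold, with arbitrarily small transfer error, for the on-policy regression of Agarwal et al. (2021).

*Related work:* Terpin et al. (2022) extended transport trust regions to continuous actions. Like Song et al., they measure critic error uniformly over states. Recent convergence results for Wasserstein updates concern entropy-regularized objectives (Zhu, Zhang, Gao and Li, 2026; Zhu, Gao and Li, 2026; Šiška and Zhang, 2026). The sufficiency of mirror descent comes from online learning (Even-Dar et al., 2009; Kwon and Mertikopoulos, 2017), and our positive results use these standard arguments. Oscillation of approximate policy iteration is classical (Bertsekas and Tsitsiklis, 1996). Our examples persist for arbitrarily small trust regions.

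The closest ideas come from evolutionary game theory. Cycles can eliminate every equilibrium strategy (Viossat, 2008) and keep dominated strategies alive (Hofbauer and Sandholm, 2011). Mertikopoulos and Sandholm (2018) identified the special role of Hessian metrics among Riemannian game dynamics. Our cycles are in that spirit. The additional step is to produce them inside one MDP, against its optimal policy, with a critic that is exact along that policy. The trees used for this purpose are a form of Bernoulli factory (Keane and O'Brien, 1994).

## 2 Background and Notations

**Markov Decision Process (MDP):** We consider finite MDPs with $N\ge2$ actions, rewards in $[0,1]$ and discount $\gamma$, and write $H=1/(1-\gamma)$. A policy $\pi$ has action values $Q^\pi$ and expected return $J(\pi)$. Let $d^\star$ be the normalized discounted state distribution of a comparator $\pi^\star$. The performance difference lemma (Kakade and Langford, 2002) states that
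$$J(\pi^\star)-J(\pi)=H\,\mathbb E_{s\sim d^\star}\big\langle Q^\pi(s,\cdot),\,\pi^\star(\cdot|s)-\pi(\cdot|s)\big\rangle. \tag{1}$$
We write $\Delta$ for the action simplex, $\Delta^\circ$ for its relative interior, $e_a$ for its vertices, $u$ for the uniform distribution, and $T=\{\xi\in\mathbb R^N:\sum_a\xi_a=0\}$.

**WPO and SPO:** A *cost* is a symmetric matrix $D$ that is zero on the diagonal and positive elsewhere. Its largest entry is $\|D\|_\infty$, and its optimal transport cost is $d_{\rm W}$. Given a critic $\hat Q_k$, both methods set
$$\pi_{k+1}(b|s)=\sum_a\pi_k(a|s)\,f_s^k(b|a).$$
In WPO, with multiplier $\beta_k\ge0$,
$$f_s^k(\cdot|a)\ \text{ is supported on }\ \operatorname*{argmax}_b\,\{\hat Q_k(s,b)-\beta_kD_{ba}\}. \tag{WPO}$$
In SPO, with $\beta_k,\lambda_k>0$,
$$f_s^k(b|a)\ \propto\ \exp\Big(\frac{\lambda_k}{\beta_k}\hat Q_k(s,b)-\lambda_kD_{ba}\Big). \tag{SPO}$$
Throughout, two states with the same current policy and the same critic values receive the same update. The constrained Wasserstein problem of any radius has an exact solution of this form (Song et al., 2023, Theorem 1; Terpin et al., 2022, Corollary 2).

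**Transfer Error:** A critic $\hat Q$ for $\pi$ has transfer error
$$\mathbb E_{s\sim d^\star}\max_a|\hat Q(s,a)-Q^\pi(s,a)|.$$
Agarwal et al. use a mean square. In our counterexamples the error bound holds at every state in the support of $d^\star$, so the choice of norm is immaterial.

**Linear Critics:** Given features $\phi$, we fit $\hat Q=\langle w,\phi\rangle$ to $Q^\pi$ by exact least squares, under one of two distributions.

- **(I)** The fixed distribution $d^\star\times u$.
- **(II)** The discounted state-action distribution of $\pi$, started from a restart distribution $\nu$ on state-action pairs. This is the Q-NPG critic of Agarwal et al. (2021, Section 6).

**Definition 1.** A family of update schemes is *trapped* if there is a constant $C_0$ with the following property. For every $\varepsilon>0$ and every $\gamma$ sufficiently close to $1$, there are a finite MDP with optimal policy $\pi^\star$, features $\phi$ and a restart distribution $\nu$ such that every scheme in the family, with either critic, satisfies
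$$J(\pi^\star)=\frac1{1-\gamma},\qquad J(\pi_k)\le C_0\quad\text{for all }k.$$
At every iteration, critic (I) has transfer error $0$ and critic (II) has transfer error at most $\varepsilon$.

One instance defeats the whole family. The parameters of a scheme may therefore be chosen adaptively, even with full knowledge of the MDP.

## 3 Wasserstein Policy Optimization

All our counterexamples rest on one construction. Suppose that the states where actions matter are divided into $n$ classes. A *profile* $x=(x_1,\dots,x_n)\in\Delta^n$ is the policy that plays $x_i$ in class $i$. Single out one action and call it $1$.

Let $\Omega\subset\Delta^n$ be compact. A continuous map $z:\Omega\to\mathbb R^{n\times N}$ is *admissible* if
$$z_{i1}(x)=0\ \text{ for all }i,\qquad \frac1n\sum_{i=1}^n\langle z_i(x),x_i\rangle=-1. \tag{2}$$
Thus action $1$ beats the current policy by $1$ on average. Every such field is, up to a constant and a small error, the critic of an MDP. The proof is in Appendix A.

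**Lemma 1 (Realization).** *Let $z$ be admissible, let $C=\max|z_{ia}(x)|$, and put $q=z+C+1$. For every $\varepsilon\in(0,1)$ and every $\gamma$ sufficiently close to $1$, there are a finite MDP with $n$ classes and optimal return $H$, features and a restart distribution such that, for every $x\in\Omega$:*

1. *each critic takes a single vector value on class $i$, and this vector is within $\varepsilon$ of $q_i(x)$ in every coordinate;*
2. *on the support of $d^\star$, critic (I) is exact and critic (II) has error at most $\varepsilon$;*
3. *$J(x)\le C+1$.*

To trap a scheme, it therefore suffices to find an admissible field whose small perturbations keep the profile in $\Omega$. Appendix B does this for WPO with two classes.

**Theorem 1 (WPO is trapped).** *Let $N\ge3$ and let $D$ be any cost. The family of all WPO schemes started from the uniform policy, with arbitrary multipliers $\beta_k\ge0$, is trapped. The multipliers may also differ between classes.*

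**Remark 1.** The family includes the decaying schedules of Song et al. and exact trust region steps with any sequence of radii. Class-dependent multipliers cover a separate constraint at each state. No triangle inequality is used, so the theorem applies to Wasserstein distances of every finite order.

## 4 Sinkhorn Policy Optimization

SPO gives every action positive probability, so one might expect it to find the optimal action eventually. The next theorem, proved in Appendix C, rules this out.

**Theorem 2 (SPO is trapped).** *Fix any $B>0$.*

1. *For every $N\ge3$ and every cost $D$, the family of SPO schemes with $\beta_k(\|D\|_\infty+1/\lambda_k)\le B$, started from the uniform policy, is trapped.*
2. *For $N=15$ and the 0–1 cost, there is a full-support initial policy from which the family of SPO schemes with $\beta_k/\lambda_k\le B$ is trapped.*

**Remark 2.** The tabular bound of Song et al. (2023, Theorem 5) is vacuous once $\beta_k(\|D\|_\infty+1/\lambda_k)>1$. Part 1 therefore covers its whole informative range. Part 2 bounds only the temperature $\beta_k/\lambda_k$, and so allows arbitrarily large multipliers and arbitrarily small steps.

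## 5 Theoretical Analysis of General Trust Regions

We now ask whether some other distance could do better. A small trust region step equates the critic with the marginal cost of moving the policy. We take this marginal cost as the definition of a geometry.

**Definition 2.** A *geometry* is a continuous map $G:\Delta^\circ\times T\to T$ such that:

- each $G(p,\cdot)$ is a bijection;
- $\langle G(p,\xi),\xi\rangle>0$ for $\xi\ne0$;
- for some $\alpha>0$, $G(p,t\xi)=t^\alpha G(p,\xi)$ for all $t\ge0$.

It is a *Bregman geometry* if $G(p,\xi)=\nabla^2h(p)\xi$ for a $C^2$ convex function $h$ on $\Delta^\circ$, with derivatives taken along $T$.

Every Riemannian metric is a geometry. So is $\nabla_\xi\frac12\|\xi\|^2$ for a smooth, strictly convex norm.

For $q\in\mathbb R^N$, let $v(p,q)$ be the vector $\xi$ for which $G(p,\xi)$ is the projection of $q$ onto $T$. The map $v$ is continuous, by invariance of domain. The small-step limit of the trust region method is the flow
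$$\dot\pi_t(\cdot|s)=v\big(\pi_t(\cdot|s),\hat Q_t(s,\cdot)\big). \tag{3}$$
A *discretization* is any update $p\mapsto p+\eta\,v(p,q)+o(\eta)$ whose remainder is uniform on compact sets of $(p,q)$. The step size is common to all states, as it is when one constraint is averaged over states.

**Theorem 3 (Classification).** *Let $G$ be a geometry.*

1. *Suppose that $G$ is a Bregman geometry. For every MDP and comparator, every solution of (3) on $[0,\infty)$ with continuous critics of transfer error at most $\varepsilon$ satisfies*
$$\limsup_{t\to\infty}\frac1t\int_0^t\big(J(\pi^\star)-J(\pi_\tau)\big)\,d\tau\le\frac{2\varepsilon}{1-\gamma}.$$
2. *Suppose that $G$ is not a Bregman geometry. Then the flow (3) started from the uniform policy is trapped. For every discretization there is $\eta_0>0$ such that the family of schemes with step sizes $\eta_k\le\eta_0$, started from the uniform policy, is also trapped.*

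The proof is in Appendix D. A non-Bregman geometry has a closed loop of policies along which some action has positive total advantage. We run many copies of this loop at different phases, stabilize them, and apply Lemma 1.

The theorem also settles the case of Wasserstein natural gradients on graphs (Maas, 2011; Li and Montúfar, 2018). Given symmetric edge weights $\omega_{ab}\ge0$ on the actions, this geometry is defined by
$$v_a(p,q)=\sum_b\omega_{ab}\,\psi(p_a,p_b)\,(q_a-q_b). \tag{4}$$
Here $\psi$ is symmetric, positive and $C^1$, with positive partial derivatives. The arithmetic and logarithmic means are the usual choices.

**Corollary 1.** *Part 2 of Theorem 3 applies to (4) on every connected graph that is not complete. It also applies to every smooth, strictly convex norm on $T$ that does not come from an inner product.*

## 6 A Practical Algorithm

Theorem 3 indicates that the action metric should enter through a convex potential. The Sinkhorn cost to a *fixed* anchor $\mu$ is such a potential, and its update has the closed form of SPO.

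**Algorithm 1 (Anchored SPO).** Choose an anchor policy $\mu$ and $\lambda,\eta>0$. Set $S_0=0$. For $k=0,\dots,K-1$:

1. Set $\pi_k(b|s)=\sum_a\mu(a|s)f_s^k(b|a)$, where $f_s^k(b|a)\propto\exp(\eta S_k(s,b)-\lambda D_{ba})$.
2. Fit a critic $\hat Q_k$ to $\pi_k$ and set $S_{k+1}=S_k+\hat Q_k$.

With linear critics, only the sum of the weight vectors needs to be stored.

**Theorem 4.** *Let $\pi^\star$ be any comparator. Suppose that every critic has transfer error at most $\varepsilon$, and that its values at each state lie in an interval of length $M$. Put*
$$\mathcal C=\lambda\,\mathbb E_{s\sim d^\star}d_{\rm W}\big(\pi^\star(\cdot|s),\mu(\cdot|s)\big)+\log\max_a\sum_be^{-\lambda D_{ba}}.$$
*Then*
$$\frac1K\sum_{k<K}\big(J(\pi^\star)-J(\pi_k)\big)\le\frac1{1-\gamma}\Big(\frac{\mathcal C}{\eta K}+\frac{\eta M^2}8+2\varepsilon\Big).$$

With the best $\eta$, the first two terms sum to $M\sqrt{\mathcal C/(2K)}$. The proof, in Appendix E, applies the usual analysis of exponential weights to each source action.

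## 7 Conclusion

With exact advantages, many trust regions converge. Under transfer error, Bregman geometries are the only smooth ones that converge with small steps, and WPO and SPO fail. A function approximation theory for transport updates must therefore assume more, such as accuracy of the critic away from the optimal policy, or change the update as in Algorithm 1.

Our counterexamples need a horizon above a threshold that depends on the geometry, and we have not estimated this threshold. The results do not cover large steps in a general smooth geometry, or SPO with unbounded temperature.

## References

- A. Agarwal, M. Henaff, S. Kakade and W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.
- A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
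- D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- J. Hofbauer and W. Sandholm. Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics*, 2011.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.
- J. Kuba, C. Schroeder de Witt and J. Foerster. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022.
- J. Kwon and P. Mertikopoulos. A continuous-time approach to online optimization. *Journal of Dynamics and Games*, 2017.
- W. Li and G. Montúfar. Natural gradient via optimal transport. *Information Geometry*, 2018.
- J. Maas. Gradient flows of the entropy for finite Markov chains. *Journal of Functional Analysis*, 2011.
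- P. Mertikopoulos and W. Sandholm. Riemannian game dynamics. *Journal of Economic Theory*, 2018.
- J. Schulman, S. Levine, P. Abbeel, M. Jordan and P. Moritz. Trust region policy optimization. *ICML*, 2015.
- D. Šiška and Y. Zhang. A note on convergence of Wasserstein policy optimization. arXiv:2605.22622, 2026.
- J. Song, N. He, L. Ding and C. Zhao. Provably convergent policy optimization via metric-aware trust region methods. arXiv:2306.14133, 2023.
- A. Terpin, N. Lanzetti, B. Yardim, F. Dörfler and G. Ramponi. Trust region policy optimization with optimal transport discrepancies: Duality and algorithm for continuous actions. *NeurIPS*, 2022.
- Y. Viossat. Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. *Mathematical Social Sciences*, 2008.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.
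- Z. Zhu, R. Gao and S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026.
- Z. Zhu, S. Zhang, R. Gao and S. Li. Wasserstein proximal policy gradient. arXiv:2603.02576, 2026.

## A Proof of Lemma 1

Extend $q$ continuously to $\Delta^n$, with entries in $[1,2C+1]$. Draw $M$ independent actions from each $x_i$, let $\hat x$ be the profile of empirical distributions, and put $\tilde q(x)=\mathbb E\,q(\hat x)$. By uniform continuity and Chebyshev's inequality, we can fix $M$ so that $|\tilde q-q|\le\varepsilon/4$ everywhere. We will then choose $\Lambda\ge1$, and finally $\gamma$.

**Trees.** The *tree for* a function $f\ge0$ on $\Delta^n$ is a complete $N$-ary tree with $nM$ levels of decision nodes. Each class is assigned $M$ levels. At a decision node, the action selects a child and pays $0$. A leaf determines an empirical profile $\hat x$. It is absorbing and pays $(1-\gamma)\gamma^{-(nM+1)}f(\hat x)$ per step.

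Under profile $x$, an action that pays $0$ and leads to the root has value exactly $\mathbb Ef(\hat x)$. For $\gamma$ close to $1$, all rewards in the tree lie in $[0,1]$ and all its values are at most $2\max f$.

**The MDP.** There are core states $s_1,\dots,s_n$, with $s_i$ in class $i$. The initial distribution is uniform on the core.

- At $s_i$, action $1$ pays $1$ and leads to a uniformly random core state.
- At $s_i$, action $a\ne1$ pays $0$ and enters a tree for $q_{ia}$.
- There are also probe states $o_{ia}$, one for each class and action. At $o_{ia}$, every action pays $0$ and enters a tree for $\Lambda q_{ia}$.

An optimal policy plays $1$ on the core. Its return is $H$, and $d^\star$ is uniform on the core.

Let $(e_{ia})$ be the standard basis of $\mathbb R^{nN}$. At core states and decision nodes of class $i$, put $\phi(s,a)=e_{ia}$. At $o_{ia}$, every action has feature $\Lambda e_{ia}$. Leaves have feature $0$. Thus any linear critic takes a single vector value on each class. Let $\nu$ be uniform on the pairs $(s,a)$ with $s$ a core or probe state.

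**True values.** Fix $x\in\Omega$ and put $m=\frac1n\sum_i(1-x_{i1})$. By (2), $m\ge1/C$. For $a\ne1$ we have $Q^x(s_i,a)=\tilde q_{ia}$, while $Q^x(s_i,1)=1+\gamma J$. The Bellman equation and (2) give
$$J=(1-m)(1+\gamma J)+\frac1n\sum_{i,\,a\ne1}x_{ia}\tilde q_{ia},\qquad C=(1-m)(1+C)+\frac1n\sum_{i,\,a\ne1}x_{ia}q_{ia}.$$
Subtracting, and using $1-\gamma(1-m)\ge m$, we obtain
$$|J-C|\le\varepsilon/4+(1-\gamma)C^2.$$
Take $\gamma$ with $2(1-\gamma)C^2\le\varepsilon/4$. Then $J\le C+1$, and
$$|Q^x(s_i,a)-q_{ia}(x)|\le\varepsilon/2\quad\text{for all }i,a. \tag{5}$$

**Critic (I).** The core pairs have distinct unit features, so the fit is $w_{ia}=Q^x(s_i,a)$. The claims follow from (5).

**Critic (II).** Weight each pair by its expected discounted number of visits from $\nu$. Leaves have zero features and can be dropped from the loss. The expected number of core visits is at most $1+1/m$, so the remaining pairs have total weight at most $W_0=C+nM+2$. Each probe has weight $\omega=1/(n+nN)$.

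At $w=\tilde q(x)$, the residual is zero on the probes and at most $R_0=2\Lambda(2C+1)$ in absolute value elsewhere. The minimal loss is therefore at most $W_0R_0^2$. For the minimizer $w$, the normal equation in coordinate $(i,a)$ and the Cauchy–Schwarz inequality give
$$\omega\Lambda^2\,|w_{ia}-\tilde q_{ia}|\le W_0R_0.$$
The right side is linear in $\Lambda$ and independent of $\gamma$. For large $\Lambda$ we get $|w-\tilde q|\le\varepsilon/4$, and hence $|w-q|\le\varepsilon/2$. Together with (5), this proves the claims.

Both critics depend continuously on $x$, since their Gram matrices are continuous and positive definite. ∎

## B Proof of Theorem 1

Let $b,c$ be distinct actions that minimize $D_{bc}$, and call them *exits*. Let action $1$ be any other action. We use two classes.

**The invariant set.** Put $m_i=x_{ib}+x_{ic}$ and $X_i=8x_{ib}/m_i-3\in[-3,5]$. Define
$$\Omega=\{x\in\Delta^2:\ m_1,m_2\ge2/N,\ \ \max(|X_1|,|X_2|)\ge1\}.$$
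This set is compact. It contains the uniform profile, where $X_1=X_2=1$.

Let $g_1$ and $g_2$ be $2X_1-X_2^3$ and $2X_2+X_1^3$, clipped to $[-1,1]$. Every point of $\Omega$ belongs to one of the following regions.

| Region | Consequence | Pinned class | Favored exit |
|---|---|---|---|
| $X_1\ge1,\ X_2\le1$ | $g_1=1$ | 1 | $b$ |
| $X_2\ge1,\ X_1\ge-1$ | $g_2=1$ | 2 | $b$ |
| $X_1\le-1,\ X_2\ge-1$ | $g_1=-1$ | 1 | $c$ |
| $X_2\le-1,\ X_1\le1$ | $g_2=-1$ | 2 | $c$ |

**The field.** Define losses $\ell_{ib}=\max(-g_i,0)$ and $\ell_{ic}=\max(g_i,0)$, and put
$$\bar\ell=\tfrac12\sum_i(x_{ib}\ell_{ib}+x_{ic}\ell_{ic}),\qquad\bar m=\tfrac12(m_1+m_2).$$

We claim that $\bar\ell>0$ on $\Omega$. If $\bar\ell=0$, then $g_i=1$ forces $X_i=5$, and $g_i=-1$ forces $X_i=-3$. The formulas for $g$ then give
$$X_1=5\ \Rightarrow\ X_2=5\ \Rightarrow\ X_1=-3\ \Rightarrow\ X_2=-3\ \Rightarrow\ X_1=5.$$
By the table, one of these statements holds, which is a contradiction. Compactness gives $\bar\ell\ge\ell_0>0$.

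Fix $U\ge1$ and put $L=(U+1)/\ell_0$ and $y=(L\bar\ell-1)/\bar m$. Since $\bar\ell\le\bar m\le1$, we have $U\le y\le L-1$. Set
$$z_{ia}=y-L\ell_{ia}\ \text{ for }a\in\{b,c\},\qquad z_{ia}=0\ \text{ otherwise}.$$
Then $\frac12\sum_i\langle z_i,x_i\rangle=\bar my-L\bar\ell=-1$, so $z$ is admissible.

Apply Lemma 1 with $\varepsilon\le1/4$. In each class one exit has zero loss, and in the pinned class the other has loss $1$. Both critics therefore have the following properties.

- **(F1)** In each class, some exit beats every non-exit by at least $U-\frac12$.
- **(F2)** In the pinned class, the favored exit beats every other action by at least $U-\frac12$, and the other exit is the unique worst action.

**Invariance.** Consider mass located on an exit. The exit given by (F1) has a higher critic value than any non-exit. By the choice of $b,c$, it also costs no more to reach. Hence WPO never moves mass from an exit to a non-exit, and $m_1,m_2$ do not decrease.

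In the pinned class, (F2) shows that the favored exit keeps its mass, and that the other exit receives none from other actions. The inequality $X_i\ge1$ or $X_i\le-1$ for that class is therefore preserved.

Both arguments hold for any nonnegative multiplier in each class. The profile stays in $\Omega$ forever, and Lemma 1 completes the proof. ∎

## C Proof of Theorem 2

### C.1 Part 1

Use the construction of Appendix B with $U=1+B\log(4N)$. Suppose that an action trails the best one by at least $B\log(4N)$. From any source, SPO selects it with probability at most
$$\exp\Big(-\lambda_k\Big(\frac{B\log(4N)}{\beta_k}-\|D\|_\infty\Big)\Big)\le\frac1{4N}.$$
By (F1), the new exit mass in each class is at least $3/4\ge2/N$. By (F2), the favored exit of the pinned class has new mass at least $3/4$. That class then has $X_i\ge3$ or $X_i\le-1$, so $\Omega$ is invariant. ∎

### C.2 Part 2

We use one class. The fourteen actions other than the distinguished one are indexed separately by $\mathbb Z_{14}$ and called exits. Let $x_*$ be the mass of the distinguished action, and let $p$ be the conditional distribution on the exits.

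**The invariant set.** The *$j$-age* of exit $i$ is $(j-i)\bmod14\in\{0,\dots,13\}$. Put $\kappa=3/4$. Let $R_j$ be the convex cone of nonnegative vectors $p$ with
$$p(j\text{-age}>t)\le\kappa^t\,p(j\text{-age}\ge1),\qquad t=1,\dots,12. \tag{6}$$
Let $K_j$ be the set of probability vectors in $R_j$ with $p_j\le1/4$. We need three facts.

*(a) Every probability vector in $R_j$ lies in $K_j\cup K_{j+1}$.* First, $p_{j+1}\le\kappa^{12}<0.032$. If $p_j\ge1/4$, the mass of $(j+1)$-age greater than $t$ is at most
$$\kappa^{t-1}(1-p_j)-p_{j+1}\le\kappa^t(1-p_{j+1}).$$
Hence $p\in K_{j+1}$.

*(b) $K_j\cap K_{j+s}=\emptyset$ for $2\le s\le7$.* On $K_{j+s}$, the exits $j+s-2,\ j+s-1,\ j+s$ have mass at least $1-\kappa^2=7/16$. On $K_j$, they have mass at most $1/4+\kappa^6<7/16$.

*(c) On $K_j\cap K_{j+1}$, we have $p_j+p_{j+1}<0.3$ and $p_{j-1}+p_j>0.4$.* This follows from $p_j\le1/4$, $p_{j+1}<0.032$ and $p_{j-1}+p_j+p_{j+1}\ge7/16$.

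Define $\Omega=\{x:\ x_*\le1/2,\ p\in\bigcup_jK_j\}$. We start from $x_*=1/15$, with $p$ proportional to $2^{-\text{age}}$ for the $0$-age. This policy has full support, and it lies in $\Omega$ by (a).

**The field.** Let $y^j_i=\mathbf 1\{i=j\}-(j\text{-age of }i)/1000$. On $K_j$ put
$$y(p)=(1-\tau)y^{j-1}+\tau y^j,$$
where $\tau$ is $10(p_{j-1}+p_j)-3$ clipped to $[0,1]$. By (b) and (c), these definitions agree on overlaps, so $y$ is continuous. On $K_j$, the entries of $y$ decrease by at least $1/1000$ at each step along the $j$-ages $1,\dots,13$.

Let $\bar\tau=\max(\tau,1-\tau)\ge1/2$. If $\tau<1$, then $p_{j-1}+p_j<0.4$. If $\tau=1$, we use $p_j\le1/4$. In both cases $\langle p,y\rangle\le0.4\bar\tau$. Since $\max y\ge\bar\tau-0.013$ and $\min y\ge-0.013$,
$$\max y+\min y-2\langle p,y\rangle\ge0.07. \tag{7}$$

Set $z_*=0$, and for each exit $i$ set
$$z_i=L\,(y_i-\langle p,y\rangle)-\frac1{1-x_*}.$$
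This field is admissible. Apply Lemma 1 with $\varepsilon\le1/4$.

Write $w_a=\exp(\lambda_k\hat Q_k(a)/\beta_k)$, and recall that $\lambda_k/\beta_k\ge1/B$. For $L$ large enough in terms of $B$, the following hold whenever $p\in K_j$.

- **(G1)** The weights $w_i$ decrease along the $j$-ages $1,\dots,13$, and each is at most $\kappa^{12}/12$ times the preceding one. In particular, the vector of exit weights lies in $R_j$.
- **(G2)** By (7), the largest and smallest exit weights satisfy $w_{\max}w_{\min}\ge w_*^2$. In particular, $w_{\max}\ge w_*$.

**Invariance of the exit distribution.** Put $\zeta=e^{-\lambda_k}$, $W=\sum_aw_a$ and $Z_a=(1-\zeta)w_a+\zeta W$. For the 0–1 cost, the SPO update is
$$x_a'=\frac{(1-\zeta)w_a}{Z_a}\,x_a+\Big(\zeta\sum_b\frac{x_b}{Z_b}\Big)w_a. \tag{8}$$
Each constraint in (6) bounds the ratio of the mass at ages above $t$ to the mass at ages $1,\dots,t$. The coefficient of $x_a$ in (8) is nondecreasing in $w_a$. By (G1), the first term of (8), restricted to the exits, therefore lies in $R_j$. So does the second term. By (a), the new exit distribution lies in $K_j\cup K_{j+1}$.

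**Invariance of the distinguished mass.** For each exit $i$, we have $Z_*/Z_i\le\max(1,w_*/w_{\min})$. Thus (G2) gives
$$f(*|i)=\frac{\zeta w_*}{Z_i}\le\frac{\zeta w_{\max}}{Z_*}\le1-f(*|*).$$
Also $f(*|i)\le w_*/W\le1/2$. Now
$$x_*'\le x_*f(*|*)+(1-x_*)\max_if(*|i).$$
The right side is affine in $x_*$, and it is at most $1/2$ at both $x_*=0$ and $x_*=1/2$. Hence $x_*'\le1/2$, and $\Omega$ is invariant. ∎

## D Proof of Theorem 3 and Corollary 1

### D.1 Part 1

Let $B_h\ge0$ be the Bregman divergence of $h$. Fix $\delta\in(0,1)$, and at each state put $p^\circ=(1-\delta)\pi^\star+\delta u$. Along (3),
$$\frac d{dt}B_h(p^\circ,\pi_t)=-\langle\nabla^2h(\pi_t)\dot\pi_t,\ p^\circ-\pi_t\rangle=-\langle\hat Q_t,\ p^\circ-\pi_t\rangle.$$
Hence $\int_0^t\langle\hat Q_\tau,p^\circ-\pi_\tau\rangle\,d\tau\le B_h(p^\circ,\pi_0)$. Moreover,
$$\langle Q^{\pi_t},\pi^\star-\pi_t\rangle\le\langle\hat Q_t,p^\circ-\pi_t\rangle+\delta H+2\max_a|\hat Q_t-Q^{\pi_t}|.$$
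Average over $d^\star$ and over time, and apply (1). Then let $t\to\infty$ and $\delta\to0$. ∎

### D.2 Part 2

Write $\rho_a(p,\xi)=\langle G(p,\xi),e_a-p\rangle$. This is the advantage of action $a$ under the critic that moves $p$ with velocity $\xi$.

**Step 1: a loop with positive advantage.** We claim that there are an action $a$ and a smooth periodic curve $p$ in $\Delta^\circ$ with
$$\oint\rho_a(p,\dot p)\,dt>0. \tag{9}$$
Suppose not. By mollification and dominated convergence, the integral is then nonpositive for every action and every piecewise $C^1$ loop.

Fix $p$. Take $\xi_1,\dots,\xi_r\in T$ with sum zero, and follow each $\xi_i$ for time $t$. Dividing the integral by $t$ and letting $t\to0$ gives
$$\langle g,e_a-p\rangle\le0\ \text{ for all }a,\qquad\text{where }g=\sum_iG(p,\xi_i).$$
These numbers have $p$-weighted mean zero, and $p$ has full support, so they all vanish. Since $g\in T$, it follows that $g=0$.

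Taking $r=2$ and $r=3$ shows that $G(p,\cdot)$ is odd and additive. Being continuous, it is linear.

Each $\rho_a$ is therefore a continuous one-form. Reversing a loop changes the sign of its integral, so all loop integrals vanish. Thus $\rho_a=dF_a$ for a $C^1$ function $F_a$.

Put $h(p)=\sum_ap_aF_a(p)$. Since $\sum_ap_a\rho_a=0$, we have $dh(\xi')=\sum_a\xi'_aF_a$ for $\xi'\in T$. Hence $h$ is $C^2$, and
$$d^2h(\xi,\xi')=\sum_a\xi_a'\,\rho_a(p,\xi)=\langle G(p,\xi),\xi'\rangle.$$
So $G$ is the Hessian of $h$, which is convex by Definition 2. This contradicts the hypothesis and proves (9).

Call the action in (9) action $1$, and write $\rho=\rho_1$. By homogeneity, we may rescale time so that the period is $2\pi$.

**Step 2: positive advantage at every instant.** Put $e=e_1-u$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1/2,\infty)$. For $y=(\varrho,\theta,\sigma)$, with $\theta$ an angle, define a profile $\Gamma(y)$ with $n=n_1+2+n_2$ components:

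- $n_1$ *loop* components, $\ u+\chi(\sigma)\big(p(\theta+2\pi i/n_1)-u\big)$;
- two *clock* components, $\ u+\dfrac{1-\varrho\cos\theta}{2N}\,e\ $ and $\ u+\dfrac{\varrho\sin\theta}{2N}\,e$;
- $n_2$ *starter* components, each equal to $u+\sigma e/2$.

For $\varrho$ near $1$ and $\sigma$ near $[0,1]$, all components lie in $\Delta^\circ$. The uniform profile is $\Gamma(1,0,0)$.

Let $y$ move with velocity $b(y)=(1-\varrho,\ 1,\ 1-\sigma)$. We choose $n_1,n_2$ so that, for $\varrho=1$ and $0\le\sigma\le1$,
$$\sum_{i=1}^n\rho\big(\Gamma_i(y),\,d\Gamma_i(y)\,b(y)\big)>0. \tag{10}$$

A starter has velocity $(1-\sigma)e/2$, and $e_1-\Gamma_i=(1-\sigma/2)e$. By Definition 2, its contribution is nonnegative, and it is bounded away from zero for $\sigma\le1/2$. The clock contributions are bounded independently of $n_1,n_2$.

For $\sigma\ge1/2$, the loop contributions form a Riemann sum of (9). They total at least $cn_1$ for some $c>0$, uniformly in $\theta$, once $n_1$ is large. Fix $n_1$ so that this exceeds the bound on the clock contributions. Then fix $n_2$ so that the starters dominate all other terms when $\sigma\le1/2$. This proves (10).

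**Step 3: stabilization.** Let $x$ be a profile near the image of $\Gamma$. The three affine functionals $\langle x_i-u,e\rangle$, for the two clocks and the first starter, determine smooth coordinates $y(x)$ with $y(\Gamma(y))=y$. Define
$$E(x)=x-\Gamma(y(x)),\qquad W(x)=d\Gamma(y(x))\,b(y(x))-E(x).$$
The three functionals take the same values at $x$ and at $\Gamma(y(x))$. Consequently $dy(E)=0$ and $dy(W)=b$. Along the vector field $W$, therefore,
$$\dot\varrho=1-\varrho,\qquad\dot\sigma=1-\sigma,\qquad\dot E=-E. \tag{11}$$

Let
$$\Omega=\{x:\ (\varrho-1)^2\le\delta^2,\ \ 0\le\sigma\le1+\delta,\ \ |E|^2\le\delta^2\}.$$
For small $\delta>0$, this is a compact subset of $(\Delta^\circ)^n$ containing the uniform profile. By (10) and continuity, we may also assume that
$$R(x):=\frac1n\sum_i\rho(x_i,W_i(x))>0\quad\text{on }\Omega.$$
Define
$$z_{ia}(x)=\frac{G_a(x_i,W_i(x))-G_1(x_i,W_i(x))}{R(x)}.$$
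This field is admissible. By homogeneity, $v(x_i,z_i(x))=R(x)^{-1/\alpha}W_i(x)$. The resulting velocity is thus a positive multiple of $W$.

Write the four constraints defining $\Omega$ as $g_j\le0$, with $g_j$ smooth. By (11), $dg_j(W)<0$ on the face $g_j=0$. Compactness and continuity of $v$ then give constants $c',\varepsilon_0>0$ with the following property. If $x\in\Omega$, $g_j(x)\ge-c'$, and the critic is within $\varepsilon_0$ of $z(x)$ up to an additive constant, then its velocity $V$ satisfies $dg_j(V)\le-c'$.

Apply Lemma 1 with $\varepsilon\le\varepsilon_0$. The critic is continuous in $x$, so the flow has solutions. They cannot leave the compact set $\Omega$, and hence exist for all time.

For a discretization, a step changes $g_j$ by at most $-c'\eta+o(\eta)$ where $g_j\ge-c'$, and by $O(\eta)$ elsewhere. Both estimates are uniform on $\Omega$. Every sufficiently small step therefore stays in $\Omega$, and Lemma 1 completes the proof. ∎

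### D.3 Proof of Corollary 1

On a connected graph, (4) is a positive definite linear map on $T$, so its inverse is a geometry. Suppose that this geometry were $\nabla^2h$. In the coordinates $\nabla h$, the field $v(\cdot,q)$ would be constant for each fixed $q$. Any two such fields would have zero Lie bracket.

Since the graph is not complete, there are distinct nonadjacent actions $a,c$ with a common neighbor. Put $X=v(\cdot,e_a)$ and $Y=v(\cdot,e_c)$. Then $X_c=0$ identically, and
$$[X,Y]_c=-\sum_{b\ne a,c}\omega_{cb}\,\omega_{ab}\,\partial_2\psi(p_c,p_b)\,\psi(p_a,p_b)<0.$$
So the geometry is not Bregman.

For a norm, $\nabla\frac12\|\xi\|^2$ is linear only if the norm comes from an inner product. Otherwise the geometry is again not Bregman. ∎

## E Proof of Theorem 4

Fix a state and a source action $a$. Put
$$\Phi_k=\log\sum_b\exp(\eta S_k(b)-\lambda D_{ba}).$$
Hoeffding's lemma gives
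$$\Phi_{k+1}-\Phi_k\le\eta\langle f^k(\cdot|a),\hat Q_k\rangle+\eta^2M^2/8.$$
Also $\Phi_K\ge\eta S_K(b)-\lambda D_{ba}$ for every $b$. Therefore
$$\sum_{k<K}\Big(\hat Q_k(b)-\langle f^k(\cdot|a),\hat Q_k\rangle\Big)\le\frac{\lambda D_{ba}+\Phi_0}\eta+\frac{\eta KM^2}8.$$
Average $(a,b)$ over an optimal coupling of $\mu(\cdot|s)$ and $\pi^\star(\cdot|s)$, and then average $s$ over $d^\star$. This yields
$$\frac1K\sum_{k<K}\mathbb E_{d^\star}\langle\hat Q_k,\pi^\star-\pi_k\rangle\le\frac{\mathcal C}{\eta K}+\frac{\eta M^2}8.$$
Replacing $\hat Q_k$ by $Q^{\pi_k}$ changes the left side by at most $2\varepsilon$. The theorem follows from (1). ∎
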